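\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\vc}{\mathbf}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{Convergent slow manifold expansions of accelerated gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The slow manifold of an accelerated gradient flow has an explicit expansion in powers of the inverse damping. We ask for which objective functions this expansion converges. For constant damping, we give a complete answer for analytic objectives near a nondegenerate minimizer, in any dimension. The objectives whose expansion converges above a given damping form a finite-dimensional family, freely parametrized by an explicit set of Taylor coefficients. The damping at which convergence sets in can take only a discrete set of values, which we determine. The families contain no polynomial of degree greater than two. They do contain non-quadratic, strongly convex functions with Lipschitz gradient whose expansion converges on the whole space. For the Nesterov flow, the expansion diverges even for quadratics.
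\end{abstract}

\section{Introduction}
Let $f$ be a smooth convex function of $\vc x\in\R^n$ with a unique minimizer $\vc x^\ast$. Momentum methods for finding $\vc x^\ast$ are modeled by second-order differential equations. Polyak's heavy ball method~\cite{polyak} corresponds to the autonomous flow
\begin{equation}\label{eq:hb}
\ddot{\vc x}+\mu\dot{\vc x}+\eta\nabla f(\vc x)=0,\qquad \mu,\eta>0,
\end{equation}
and Nesterov's method corresponds to the non-autonomous flow of Su et al.~\cite{su},
\begin{equation}\label{eq:nest}
\ddot{\vc x}+\frac{\rho}{t}\dot{\vc x}+\nabla f(\vc x)=0.
\end{equation}

Farazmand~\cite{faraz} applied Fenichel's theory~\cite{fenichel} to these equations. For large $\mu$, the trajectories of~\eqref{eq:hb} approach a slow manifold on which the velocity $\vc v=\dot{\vc x}$ is a function of the position. With $\epsilon=\mu^{-1}$, this function has the expansion
\begin{equation}\label{eq:series}
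\vc v=\sum_{k=0}^\infty\epsilon^{2k+1}\vc g_{2k+1}(\vc x),\qquad
\vc g_1=-\eta\nabla f,\qquad
\vc g_{2k+3}=-\sum_{i+j=k}\nabla\vc g_{2i+1}\,\vc g_{2j+1}.
\end{equation}
The series is treated as formal in~\cite{faraz}, where only its truncations are used. Kovachki and Stuart~\cite{ks} constructed an invariant manifold for the discrete iterations, and Cattaneo and Shigida~\cite{cs} described the dynamics on it to every finite order. For quadratic $f$, the series~\eqref{eq:series} can be summed in closed form (see, e.g., \cite{cm}).

For general analytic slow-fast systems, the $k$-th term of such a series is known to grow at most like $C^kk!$~\cite{crss}. Near an equilibrium of the slow flow, Borel summability in suitable directions was proved by Balser and Kostov~\cite{bk}, Conti and Marchetti~\cite{conti}, and De Maesschalck and Kenens~\cite{dk}. These results do not decide whether a given series converges. Divergence is usually attributed to an accumulation of resonances~\cite{rousseau,kszm}. This is transparent in the linear model $\dot x=-\epsilon x$, $\dot y=-y+\sum h_kx^k$ of Kristiansen and Szmolyan~\cite[Section 2]{kszm}. Its analytic slow manifold is $y=\sum h_kx^k/(1-\epsilon k)$, and the poles accumulate at $\epsilon=0$ unless the forcing is a polynomial. In the nonlinear problem~\eqref{eq:hb}, a single non-quadratic term of $f$ generates terms of arbitrarily high degree. One might therefore expect~\eqref{eq:series} to converge only for quadratics.

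We show that this expectation is wrong, and we find all analytic exceptions near a nondegenerate minimizer (Theorem~\ref{thm:main}). For each $\mu\ge\mu_\ast$, where $\mu_\ast$ is the critical damping, the objectives whose series converges for all dampings above $\mu$ form a finite-dimensional family. Finitely many Taylor coefficients of $f$ are free, and they determine the others. As a consequence, the threshold of convergence is quantized. In one dimension, it is either infinite or equal to
\[
\frac{m}{\sqrt{m-1}}\sqrt{\eta f''(x^\ast)}\qquad\text{for an integer } m\ge2 .
\]
Some of the exceptional objectives extend to strongly convex functions on $\R^n$ whose series converges everywhere (Theorem~\ref{thm:global}). We also show that, in one dimension, convergence at a single non-critical point already forces an analytic objective to be exceptional (Theorem~\ref{thm:1d}).

Section~\ref{sec:aut} presents these results. Section~\ref{sec:nonaut} shows that the Nesterov flow has no such exceptions. Examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes the paper.

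\section{Convergence analysis -- Autonomous case}\label{sec:aut}
The terms of~\eqref{eq:series} are gradients~\cite[Lemma 1]{faraz}. More precisely, $\vc g_{2k+1}=-\eta^{k+1}\nabla u_k$, where
\begin{equation}\label{eq:uk}
u_0=f,\qquad u_{k+1}=\frac12\sum_{i+j=k}\nabla u_i\cdot\nabla u_j .
\end{equation}
We fix $\eta$ and put $z=\eta\epsilon^2$. Then~\eqref{eq:series} reads $\vc v=-\epsilon\eta\nabla u$, where $u=\sum z^ku_k$ is the unique formal power series in $z$ that solves
\begin{equation}\label{eq:hj}
u=f+\frac z2\,\nabla u\cdot\nabla u .
\end{equation}
We allow $z$ to be complex, and the dot always denotes the bilinear product.

\subsection{Local classification}
We assume that the minimizer is nondegenerate and normalize so that
\begin{equation}\label{eq:norm}
\vc x^\ast=0,\quad f(0)=0,\quad\nabla f(0)=0,\quad \nabla^2f(0)=\operatorname{diag}(a_1,\dots,a_n),\quad 0<a_1\le\dots\le a_n .
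\end{equation}
Let $\mathcal F$ be the set of real-analytic germs at the origin that satisfy~\eqref{eq:norm}, with the $a_i$ fixed. We write $f_\alpha$ for the Taylor coefficient of $\vc x^\alpha$ in $f$.

The \emph{convergence threshold} $\mu_c(f)$ is the infimum of all $\mu>0$ for which~\eqref{eq:series} converges uniformly on some neighborhood of the origin in $\R^n$. If there is no such $\mu$, then $\mu_c(f)=\infty$. Equivalently, $R(f)=\eta/\mu_c(f)^2$ is the supremum of all $R\ge0$ for which the functions $R^k\nabla u_k$ are uniformly bounded on some such neighborhood.

For $\mu\ge\mu_\ast=2\sqrt{\eta a_n}$, the slow decay rates of~\eqref{eq:hb} at the minimizer are
\[
\sigma_i(\mu)=\tfrac12\Big(\mu-\sqrt{\mu^2-4\eta a_i}\Big).
\]
They define the finite set of multi-indices
\[
\mathcal I(\mu)=\{\alpha:\ |\alpha|\ge3,\ \alpha\cdot\sigma(\mu)\le\mu\}.
\]
We call $\mu$ \emph{resonant} if $\alpha\cdot\sigma(\mu)=\mu$ for some $\alpha$ with $|\alpha|\ge3$. The next theorem is our main result.

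\begin{thm}\label{thm:main}
Let $\mathcal F_\mu=\{f\in\mathcal F:\ \mu_c(f)\le\mu\}$.
\begin{enumerate}[(i)]
\item For every $\mu\ge\mu_\ast$, the map $f\mapsto(f_\alpha)_{\alpha\in\mathcal I(\mu)}$ is a bijection from $\mathcal F_\mu$ onto $\R^{\mathcal I(\mu)}$. The other Taylor coefficients of $f$ are polynomials in these, given by the recursion~\eqref{eq:rec} below.
\item The finite values taken by $\mu_c$ on $\mathcal F$ are exactly $\mu_\ast$ and the resonant dampings.
\item If $f\in\mathcal F$ and $\mu>\mu_c(f)$, then~\eqref{eq:series} converges on a complex neighborhood of the origin. The graph of its sum is an analytic, locally invariant manifold of~\eqref{eq:hb}.
\end{enumerate}
\end{thm}

We comment on the statement before proving it.

\begin{rem}\label{rem:1d}
For $n=1$, put $\mu_m=m\sqrt{\eta a_1/(m-1)}$. Then $\mu_2=\mu_\ast$, the resonant dampings are $\mu_3<\mu_4<\cdots$, and $\mathcal I(\mu_m)=\{3,\dots,m\}$. In particular, $\mu_c(f)<3\sqrt{\eta a_1/2}$ only if $f$ is quadratic.
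\end{rem}

\begin{rem}
Since $\sigma_i(\mu)\sim\eta a_i/\mu$ as $\mu\to\infty$, the number of free parameters is
\[
|\mathcal I(\mu)|\sim\frac{\mu^{2n}}{n!\,\eta^n\det\nabla^2f(\vc x^\ast)} .
\]
Every $\alpha$ with $|\alpha|\ge3$ eventually belongs to $\mathcal I(\mu)$. Hence every smooth function satisfying~\eqref{eq:norm} agrees, to any prescribed order, with an objective whose series converges.
\end{rem}

\begin{rem}
The non-Euclidean flow of~\cite{faraz} has $H^{-1}\nabla f$ in place of $\nabla f$, with $H$ symmetric and positive definite. The substitution $\vc y=H^{1/2}\vc x$ reduces it to~\eqref{eq:hb}. The theorem then applies with the eigenvalues of $H^{-1}\nabla^2f(\vc x^\ast)$ as the $a_i$.
\end{rem}

For the proof, we expand~\eqref{eq:hj} in powers of $\vc x$ instead of $z$. Let $z_\ast=1/(4a_n)$. On $\C\setminus[z_\ast,\infty)$, define
\[
\theta_i(z)=\tfrac12\big(1-\sqrt{1-4a_iz}\big),\qquad \lambda_i(z)=\theta_i(z)/z,\qquad D_\alpha(z)=1-\alpha\cdot\theta(z).
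\]
Then $\lambda_i=a_i+z\lambda_i^2$ and $\theta_i(\eta/\mu^2)=\sigma_i(\mu)/\mu$. Write
\begin{equation}\label{eq:ansatz}
u=\frac12\sum_i\lambda_i(z)x_i^2+w,\qquad w=\sum_{|\alpha|\ge3}w_\alpha(z)\vc x^\alpha ,
\end{equation}
and let $Q_\alpha[w](z)$ be the coefficient of $\vc x^\alpha$ in $\frac z2\nabla w\cdot\nabla w$. Equation~\eqref{eq:hj} becomes
\begin{equation}\label{eq:coef}
D_\alpha w_\alpha=f_\alpha+Q_\alpha[w],\qquad|\alpha|\ge3 .
\end{equation}
The term $Q_\alpha[w]$ involves only those $w_\beta$ with $|\beta|<|\alpha|$. For any smooth $f$, equation~\eqref{eq:coef} therefore defines the $w_\alpha$ recursively as meromorphic functions.

The imaginary part of $\theta_i(z)$ has the sign of $\operatorname{Im}z$. On $(-\infty,z_\ast)$ we have $\theta_i'>0$, $\theta_i(0)=0$ and $\theta_i(z)\ge a_iz$. It follows that $D_\alpha$ has at most one zero $z_\alpha$, that this zero is simple, and that $0<z_\alpha\le1/(a_1|\alpha|)$. Moreover, for $\mu\ge\mu_\ast$, $R=\eta/\mu^2$ and $|\alpha|\ge3$,
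\[
\alpha\notin\mathcal I(\mu)\quad\Longleftrightarrow\quad z_\alpha\text{ exists and }z_\alpha<R .
\]
Thus each equation in~\eqref{eq:coef} creates at most one new pole, and exactly one value of $f_\alpha$ removes it. Given $c\in\R^{\mathcal I(\mu)}$, we define, by induction on $|\alpha|$,
\begin{equation}\label{eq:rec}
f_\alpha=\begin{cases}c_\alpha,&\alpha\in\mathcal I(\mu),\\ -Q_\alpha[w](z_\alpha),&\alpha\notin\mathcal I(\mu),\end{cases}
\qquad\quad w_\alpha=\frac{f_\alpha+Q_\alpha[w]}{D_\alpha}.
\end{equation}
The resulting $f_\alpha$ are real polynomials in $c$, and the $w_\alpha$ are holomorphic on $\C\setminus[R,\infty)$. Removing resonant obstructions by counterterms is a familiar device in normal form theory; see \'Ecalle and Vallet~\cite{ev}. The next two lemmas show that~\eqref{eq:rec} is sufficient and necessary for convergence.

\begin{lem}\label{lem:suff}
Let $w$ be given by~\eqref{eq:rec}. For every compact set $K\subset\C\setminus[R,\infty)$, there is $r>0$ such that $\sum_\alpha r^{|\alpha|}\sup_K|w_\alpha|<\infty$.
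\end{lem}

\begin{proof}
The points $z_\alpha$ accumulate only at $0$. We can therefore choose a bounded domain $\Omega$, with $\overline\Omega\subset\C\setminus[R,\infty)$, that contains $K$, the origin and all $z_\alpha<R$. No $D_\alpha$ vanishes on $\partial\Omega$. By the sign properties of the $\theta_i$, no convex combination of them vanishes there either. Compactness gives $|\alpha\cdot\theta|\ge\kappa_0|\alpha|$ on $\partial\Omega$ for some $\kappa_0>0$. Hence there is $\kappa>0$ such that
\begin{equation}\label{eq:div}
|D_\alpha|\ge\kappa|\alpha|\quad\text{on }\partial\Omega,\qquad|\alpha|\ge3 .
\end{equation}

For $0<r\le1$, consider the Banach space of series $w=\sum_{|\alpha|\ge3}w_\alpha\vc x^\alpha$ with coefficients continuous on $\overline\Omega$ and holomorphic in $\Omega$, under the norm
\[
\|w\|=\sum_\alpha|\alpha|\,r^{|\alpha|-1}\sup_\Omega|w_\alpha| .
\]
This is the sum of the weighted $\ell^1$ norms of the series $\partial_iw$, and weighted $\ell^1$ norms are submultiplicative. With $M=\sup_\Omega|z|$, we get
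\[
\sum_\alpha r^{|\alpha|}\sup_\Omega\big|Q_\alpha[w]-Q_\alpha[\tilde w]\big|\le\frac M2\|w+\tilde w\|\,\|w-\tilde w\| .
\]
Let $Tw$ have the coefficients $(c_\alpha+Q_\alpha[w])/D_\alpha$ for $\alpha\in\mathcal I(\mu)$, and $(Q_\alpha[w]-Q_\alpha[w](z_\alpha))/D_\alpha$ otherwise. These are holomorphic in $\Omega$, so their suprema are attained on $\partial\Omega$. By~\eqref{eq:div},
\[
\|Tw-T\tilde w\|\le\frac{M}{\kappa r}\|w+\tilde w\|\,\|w-\tilde w\|,\qquad\|T0\|\le Cr^2,
\]
where $C=\kappa^{-1}\sum|c_\alpha|$. If $8MCr\le\kappa$, then $T$ is a contraction of the ball $\|w\|\le2Cr^2$ into itself. Its fixed point satisfies~\eqref{eq:rec}, and so it is the given $w$.
\end{proof}

In the converse, we assume convergence only for real $\vc x$, so we cannot differentiate~\eqref{eq:series} term by term. Instead we use a comparison argument for $z\le0$, followed by the two-constants theorem~\cite[Section 4.3]{ransford} in this form: if $0<\delta<R_1<R_2$, there is $\omega\in(0,1)$ such that
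\begin{equation}\label{eq:two}
\sup_{|z|\le R_1}|h|\le\Big(\sup_{[-\delta,0]}|h|\Big)^{\omega}\Big(\sup_{|z|\le R_2}|h|\Big)^{1-\omega}
\end{equation}
for every $h$ holomorphic near the disc $|z|\le R_2$.

\begin{lem}\label{lem:nec}
Let $f\in C^\infty$ satisfy~\eqref{eq:norm}, and suppose that $R(f)>0$. Then $R(f)\le z_\ast$, and the functions $w_\alpha$ defined by~\eqref{eq:coef} have no poles in $|z|<R(f)$.
\end{lem}

\begin{proof}
Fix $0<R_1<R_2<R(f)$. By induction, $u_k(0)=0$ and $\nabla u_k(0)=0$. Hence there is a closed ball $B$ around the origin, with $f>0$ on $B\setminus\{0\}$, such that $u=\sum z^ku_k$ converges in $C^1(B)$, uniformly near the disc $|z|\le R_2$. The sum satisfies~\eqref{eq:hj}.

Choose $\delta\in(0,R_1)$ such that $u>0$ on $\partial B$ for all $z\in J=[-\delta,0]$. At an interior minimum of $u(\cdot,z)$, equation~\eqref{eq:hj} gives $u=f\ge0$. Therefore
\begin{equation}\label{eq:sand}
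0\le u\le f\quad\text{on }B\times J .
\end{equation}

Let $N\ge2$, and let $\psi$ consist of the terms of degree less than $2N$ in the formal series~\eqref{eq:ansatz}. We claim that
\begin{equation}\label{eq:taylor}
u(\vc x,z)=\psi(\vc x,z)+\mathcal O(|\vc x|^{2N})\quad\text{uniformly for }z\in J .
\end{equation}
By~\eqref{eq:coef}, the residual $E=\psi-f-\frac z2|\nabla\psi|^2$ is $\mathcal O(|\vc x|^{2N})$. With $\Delta=\psi-u$ and $W=(\psi+u)/2$, we have
\[
\Delta+|z|\,\nabla W\cdot\nabla\Delta=E .
\]
Since $\lambda_i>0$ on $J$, inequality~\eqref{eq:sand} shows that $W$ lies between two positive multiples of $|\vc x|^2$ on a small ball $B'$. Choose $C$ such that $|E|\le CW^N$ on $B'\times J$ and $|\Delta|\le CW^N$ on $\partial B'\times J$. A positive maximum of $\pm\Delta-CW^N$ over $B'$ would be interior. At that point $\pm\nabla\Delta=CNW^{N-1}\nabla W$, so that
\[
\pm E=\pm\Delta+|z|\,CNW^{N-1}|\nabla W|^2>CW^N,
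\]
which is impossible. Thus $|\Delta|\le CW^N$, and~\eqref{eq:taylor} follows.

Now fix $\xi\in\R^n$ and $j\ge2$. Let $\phi_j(z)$ be the homogeneous part of degree $j$ of~\eqref{eq:ansatz}, evaluated at $\xi$. Take $N>j/\omega$, with $\omega$ as in~\eqref{eq:two}. Solve the Vandermonde system $\sum_{l=1}^Nb_l\,l^i=\delta_{ij}$, $0\le i<N$, and for small $s>0$ set
\[
h_s(z)=s^{-j}\sum_{l=1}^Nb_l\,u(ls\xi,z).
\]
The function $h_s$ is holomorphic and $\mathcal O(s^{-j})$ on $|z|\le R_2$. By~\eqref{eq:taylor}, it equals $\phi_j+\mathcal O(s^{N-j})$ on $J$. Inequality~\eqref{eq:two} gives $h_s-h_{s/2}=\mathcal O(s^{N\omega-j})$ on $|z|\le R_1$. Along $s=2^{-i}$, the functions $h_s$ therefore converge uniformly on that disc, and the limit equals $\phi_j$ on $J$. So $\phi_j$ extends holomorphically to $|z|<R_1$.

Taking $j=2$ shows that $\lambda_n$ is holomorphic there, so $R_1\le z_\ast$. For $|\alpha|=j\ge3$, the coefficient $w_\alpha$ is a linear combination of the functions $\phi_j$ for finitely many $\xi$, so it has no poles in $|z|<R_1$. Finally, let $R_1\to R(f)$.
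\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $R=\eta/\mu^2$ and $f\in\mathcal F_\mu$. By Lemma~\ref{lem:nec}, we may evaluate~\eqref{eq:coef} at $z_\alpha$ for each $\alpha\notin\mathcal I(\mu)$. This gives~\eqref{eq:rec} with $c_\alpha=f_\alpha$. An analytic germ is determined by its Taylor series, so the map is injective.

Conversely, let $c\in\R^{\mathcal I(\mu)}$ and $R'<R$. By Lemma~\ref{lem:suff}, equations~\eqref{eq:ansatz} and~\eqref{eq:rec} define a holomorphic function $u$ near $\{0\}\times\{|z|\le R'\}$. It solves~\eqref{eq:hj} with $f=u(\cdot,0)\in\mathcal F$, and this germ does not depend on $R'$. The Taylor coefficients of $u$ in $z$ satisfy~\eqref{eq:uk}, so Cauchy's estimates give $R(f)\ge R'$. Hence $f\in\mathcal F_\mu$, and the map is surjective.

(ii) Lemma~\ref{lem:nec} gives $\mu_c\ge\mu_\ast$. Equality holds for the quadratic, which corresponds to $c=0$. Let $\mu>\mu_\ast$. Each $\sigma_i(\mu)/\mu$ is continuous and strictly decreasing. For all $\mu'<\mu$ close to $\mu$, the set $\mathcal I(\mu')$ therefore equals
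\[
\mathcal I'=\{\alpha\in\mathcal I(\mu):\ \alpha\cdot\sigma(\mu)<\mu\}.
\]
If $\mu$ is not resonant, then $\mathcal I'=\mathcal I(\mu)$. By (i), the inclusion $\mathcal F_{\mu'}\subseteq\mathcal F_\mu$ is an equality, and no $f$ has $\mu_c(f)=\mu$. If $\mu$ is resonant, take $c\ne0$ that vanishes on $\mathcal I'$. The corresponding $f\in\mathcal F_\mu$ is not quadratic, so by (i) it lies in none of these $\mathcal F_{\mu'}$. Thus $\mu_c(f)=\mu$.

(iii) The proof of (i), applied at the damping $\mu_c(f)$, gives convergence on a complex neighborhood. Differentiating~\eqref{eq:hj} shows that $\vc v=-\epsilon\eta\nabla u$ satisfies
\[
(\nabla\vc v)\vc v=\eta z\,\nabla^2u\,\nabla u=\eta(\nabla u-\nabla f)=-\mu\vc v-\eta\nabla f,
\]
which is the invariance condition.
\end{proof}

\subsection{Global convergence}
Theorem~\ref{thm:main} produces germs. They could develop singularities or lose convexity away from the minimizer. The next theorem shows that some of them do neither. In this subsection all $a_i=1$, so that $\theta(z)=\frac12(1-\sqrt{1-4z})$ and $\mu_m=m\sqrt{\eta/(m-1)}$.

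\begin{thm}\label{thm:global}
Let $n\ge1$ and let $m\ge4$ be even. There is a real-analytic function $f:\R^n\to\R$ with the following properties.
\begin{enumerate}[(i)]
\item $f(\vc x)=\frac12|\vc x|^2+\frac1m|\vc x|^m+\mathcal O(|\vc x|^{2m-2})$ near the origin, and $I\preceq\nabla^2f\preceq mI$ on $\R^n$.
\item $0\preceq\nabla^2u_k\preceq m\beta_kI$ on $\R^n$ for all $k$, where $\sum\beta_kz^k=1/(1-m\theta(z))$.
\item $\mu_c(f)=\mu_m$. For every $\mu>\mu_m$, the series~\eqref{eq:series} converges on all of $\R^n$, and the graph of its sum is a globally Lipschitz invariant manifold of~\eqref{eq:hb}.
\end{enumerate}
\end{thm}

We first work in one dimension and regard $x$ as an evolution variable in a space of functions of the parameter. The convenient parameter is the ratio of the slow and fast decay rates,
\[
\zeta=\frac{\theta}{1-\theta}=\lambda-1,\qquad z=\frac{\zeta}{(1+\zeta)^2},\qquad\frac1{1-m\theta}=\frac{1+\zeta}{1-(m-1)\zeta}.
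\]
Put $u_x=(1+\zeta)P(x,\zeta)$. The derivative of~\eqref{eq:hj} is $(1+\zeta)P-\zeta PP_x=f'(x)$. Setting $\zeta=0$ gives $f'(x)=P(x,0)$, which eliminates the objective:
\begin{equation}\label{eq:flow}
P_x=1+\Phi(P),\qquad\Phi(h)=\frac{Sh}{h},\qquad(Sh)(\zeta)=\frac{h(\zeta)-h(0)}{\zeta}.
\end{equation}

Let $\mathcal W$ be the Banach algebra of real power series $h=\sum h_j\zeta^j$ with norm $\|h\|=\sum|h_j|m^{-j}$. Then $\|S\|=m$, and $\Phi$ is analytic on the open set of invertible elements. We use the convex cone of Stieltjes functions
\[
\mathcal C=\Big\{\int_{[0,m-1]}\frac{\mathrm d\nu(t)}{1-t\zeta}:\ \nu\text{ a finite nonnegative measure}\Big\}\subset\mathcal W .
\]
The map $t\mapsto(1-t\zeta)^{-1}$ is continuous into $\mathcal W$, and the mass of $\nu$ is $h(0)$. By weak compactness of measures, the sets $\{h\in\mathcal C:\ b_1\le h(0)\le b_2\}$ are compact, and $\mathcal C$ is closed. A nonzero $h\in\mathcal C$ has positive real part on $|\zeta|<1/(m-1)$, so it is invertible in $\mathcal W$.

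\begin{lem}\label{lem:cone}
A solution of~\eqref{eq:flow} with $P(x_0)\in\mathcal C\setminus\{0\}$ exists for all $x\ge x_0$. It satisfies $P\in\mathcal C$, $P_x\in\mathcal C$ and $1\le P_x(x,0)\le m$.
\end{lem}

\begin{proof}
The map $\Phi$ is one step of the Stieltjes continued fraction algorithm, and it is classical that this step preserves Stieltjes functions~\cite{akhiezer}. We recall the argument. By continuity and scale invariance of $\Phi$, we may assume that $h$ comes from a probability measure $\nu$ with finite support in $(0,m-1]$. With $s=1/\zeta$ and $G(s)=\int(s-t)^{-1}\mathrm d\nu(t)$, we have $\Phi(h)=s-1/G(s)$. This rational function is bounded at infinity. Its poles $t_j$ are the zeros of $G$, one between each pair of consecutive atoms, and its residues are $r_j=-1/G'(t_j)>0$. Since $G(0)<0$,
\[
\Phi(h)=-\frac1{G(0)}+\sum_j\frac{r_j}{t_j}\,\frac1{1-t_j\zeta}\in\mathcal C .
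\]

Also $1\in\mathcal C$. Hence the Picard iterates for~\eqref{eq:flow} remain in $\mathcal C\setminus\{0\}$ for $x\ge x_0$, and the solution remains in $\mathcal C$ as long as it exists. The number $\Phi(h)(0)=h'(0)/h(0)$ lies in $[0,m-1]$, which gives $1\le P_x(x,0)\le m$. On bounded intervals, the solution therefore stays in a compact set of invertible elements, so it exists for all $x\ge x_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $\varphi\in\mathcal F_{\mu_m}$ be the one-dimensional germ with $c_3=\dots=c_{m-1}=0$ and $c_m=1/m$. It is even, by the injectivity in Theorem~\ref{thm:main}. The recursion~\eqref{eq:rec} gives $w_m=1/(m(1-m\theta))$, and $w_j=0$ for all other $j<2m-2$.

The disc $|\zeta|<1/(m-1)$ is mapped into the complement of $[\eta/\mu_m^2,\infty)$ in the $z$-plane. Apply Lemma~\ref{lem:suff} to the image of a closed disc whose radius lies strictly between $1/m$ and $1/(m-1)$. It shows that $P$ is an analytic $\mathcal W$-valued function of $x$ near $0$, with
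\begin{equation}\label{eq:P}
P(x)=x+\frac{x^{m-1}}{1-(m-1)\zeta}+\mathcal O(x^{2m-3}).
\end{equation}

We claim that $P(x)\in\mathcal C$ for small $x>0$. Since $\Phi(1+h)=Sh/(1+h)$, the derivative of $\Phi$ at $1$ is $S$. Thus $\Phi$ has Lipschitz constant at most $m+\frac12$ on some ball $\|h-1\|\le b$. Fix $x_1>0$ such that $\|P(x)/x-1\|\le b/2$ on $(0,x_1]$. For small $x_0>0$, let $\tilde P$ be the solution of~\eqref{eq:flow} whose value at $x_0$ is given by the first two terms of~\eqref{eq:P}. This value lies in $\mathcal C$, so $\tilde P(x_1)\in\mathcal C$ by Lemma~\ref{lem:cone}.

As long as $\|\tilde P-P\|\le bx/2$, the identity $\Phi(h)=\Phi(h/x)$ gives $\|\tilde P_x-P_x\|\le(m+\frac12)\|\tilde P-P\|/x$. By Gronwall's inequality,
\[
\|\tilde P(x)-P(x)\|\le Cx_0^{2m-3}\Big(\frac x{x_0}\Big)^{m+1/2}=Cx_0^{\,m-7/2}\,x^{m+1/2}.
\]
Because $m\ge4$, the right-hand side is less than $bx/2$ on $[x_0,x_1]$ when $x_0$ is small. The estimate then holds up to $x_1$, and $\tilde P(x_1)\to P(x_1)$ as $x_0\to0$. Since $\mathcal C$ is closed, the claim follows.

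By Lemma~\ref{lem:cone}, $P$ extends to all $x>0$. It is analytic in $x$ because $\Phi$ is analytic. The formula $\varphi'(x)=P(x,0)$ and evenness extend $\varphi$ to a real-analytic function on $\R$ with $1\le\varphi''\le m$. Reversing the derivation of~\eqref{eq:flow}, we see that the functions $u_k$ associated with $\varphi$ satisfy
\[
\sum_k u_k''(x)z^k=(1+\zeta)P_x(x,\zeta),\qquad x>0 .
\]
The series $\zeta(z)=z+2z^2+5z^3+\cdots$ has nonnegative coefficients, and $P_x\in\mathcal C$ has mass at most $m$. Comparing coefficients gives $0\le u_k''\le m\beta_k$.

Now let $f(\vc x)=\varphi(|\vc x|)$, which is real-analytic since $\varphi$ is even. By~\eqref{eq:uk}, the functions associated with $f$ are $u_k(|\vc x|)$. Their Hessians have the radial eigenvalue $u_k''(r)$ and the tangential eigenvalue $u_k'(r)/r$, where $r=|\vc x|$. The latter is an average of $u_k''$. This proves (i) and (ii).

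The series $\sum\beta_kz^k$ has radius of convergence $\eta/\mu_m^2$. For $\mu>\mu_m$, the series~\eqref{eq:series} thus converges locally in $C^1$, and its sum has a bounded derivative. Invariance follows as in Theorem~\ref{thm:main}. Finally, if $\mu_\ast\le\mu<\mu_m$, then every $\alpha\in\mathcal I(\mu)$ has $|\alpha|<m$, so $f_\alpha=0$. As $f$ is not quadratic, it is not in $\mathcal F_\mu$. Hence $\mu_c(f)=\mu_m$.
\end{proof}

\subsection{Pointwise convergence}
We now turn to convergence at individual points. In contrast with the linear model of the introduction, polynomials are never exceptional. To see this, we transfer divergence from the leading term to almost every point, as Il'yashenko and P\'erez-Marco did for small divisor problems (see~\cite{pm}). We use the following consequence of the Remez inequality~\cite{bg}:
\begin{itemize}
\item[(R)] If $E\subset\R^n$ is bounded and has positive measure, there is a constant $C$ such that the coefficients of every polynomial $p$ of degree at most $N$ are bounded by $C^{N+1}\sup_E|p|$.
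\end{itemize}

\begin{prop}\label{prop:poly}
Let $f$ be any real polynomial of degree $d\ge3$. For almost every $\vc x\in\R^n$, the series~\eqref{eq:series} diverges for all $\epsilon\ne0$.
\end{prop}

\begin{proof}
Otherwise, by taking countable unions, we find a bounded set of positive measure on which $|\nabla u_k|\le C^{k+1}$ for all $k$. The degree of $\nabla u_k$ is at most $d-1+k(d-2)$. By (R), the coefficients of $\nabla u_k$ grow at most geometrically in $k$.

Let $\bar f$ be the homogeneous part of $f$ of degree $d$, and let $\bar u_k$ be obtained from $\bar f$ by~\eqref{eq:uk}. Then $\nabla\bar u_k$ is the part of $\nabla u_k$ of degree $d-1+k(d-2)$. If $\xi$ maximizes $|\bar f|$ on the unit sphere, then $\nabla\bar f(\xi)=b\xi$ with $b=d\bar f(\xi)\ne0$. From $\nabla\bar u_{k+1}=\sum_{i+j=k}(\nabla\bar u_i\cdot\nabla)\nabla\bar u_j$ we obtain
\[
\nabla\bar u_k(s\xi)=\ell_k\,b^{k+1}s^{d-1+k(d-2)}\xi,\qquad \ell_0=1,\qquad \ell_{k+1}=\sum_{i+j=k}\big(d-1+j(d-2)\big)\ell_i\ell_j .
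\]
Thus $\ell_{k+1}\ge(k+1)\ell_k$ and $\ell_k\ge k!$, which contradicts geometric growth.
\end{proof}

In one dimension, both the uniformity of the convergence and the analyticity of $f$ are automatic, in the following sense.

\begin{thm}\label{thm:1d}
Let $n=1$.
\begin{enumerate}[(i)]
\item Let $f'$ be holomorphic on a domain $U\subset\C$. Suppose that~\eqref{eq:series} converges for one $\epsilon\ne0$ at one point of $U$ where $f'\ne0$. Then for every compact $K\subset U$ there is $C$ such that $\sup_K|u_k'|\le C^{k+1}$ for all $k$.
\item If $f\in C^\infty$ satisfies~\eqref{eq:norm} and $\mu_c(f)<\infty$, then $f$ is analytic near the origin.
\end{enumerate}
\end{thm}

\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

For an analytic objective on an interval with a nondegenerate minimizer, we thus have a dichotomy. Either it belongs to one of the families $\mathcal F_{\mu_m}$, or its series diverges at every non-critical point for every $\epsilon\ne0$.

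\section{Convergence analysis -- Non-autonomous case}\label{sec:nonaut}
For the Nesterov flow~\eqref{eq:nest}, the expansion of~\cite{faraz} is $\vc v=\sum_{k\ge1}\epsilon^k\vc g_k(\vc x,t)$, where $\epsilon=\rho^{-1}$ and
\begin{equation}\label{eq:nseries}
\vc g_1=-t\nabla f,\qquad\vc g_k=-t\Big[\partial_t\vc g_{k-1}+\sum_{j=1}^{k-2}\nabla\vc g_j\,\vc g_{k-1-j}\Big],\quad k\ge2 .
\end{equation}
Here infinitely many resonances already occur in the linearization at the minimizer, where no Taylor coefficient of $f$ is available to cancel them.

Assume~\eqref{eq:norm}. Since $\vc g_k(0,t)=0$, the matrices $\nabla\vc g_k(0,t)$ satisfy a closed recursion and are diagonal. Let $-y_k(t)$ be the entry that corresponds to an eigenvalue $a=a_i$. Then $y_k$ is an odd polynomial of degree at most $k$, and $Y=\sum\epsilon^ky_k$ formally solves
\[
Y=\epsilon t\,(a-\partial_tY+Y^2).
\]
Collecting powers of $t$, we write $Y=\sum_{j\ge1}b_j(\epsilon)t^{2j-1}$ and find
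\[
b_1=\frac{\epsilon a}{1+\epsilon},\qquad b_j=\frac{\epsilon}{1+(2j-1)\epsilon}\sum_{i=1}^{j-1}b_ib_{j-i},\quad j\ge2 .
\]
Up to normalization, this is the recursion for the Rayleigh functions~\cite{kishore}. The geometric series summed in~\cite{faraz} corresponds to $b_1$. At $\epsilon=-1/(2j-1)$, induction shows that $b_1,\dots,b_{j-1}$ are finite and negative. The sum in the recursion is then positive, and so $b_j$ has a pole at this point.

Suppose that $Y$ had a positive radius of convergence for all $t$ in a set of positive measure. Then $|y_k|\le C^{k+1}$ on a bounded subset of positive measure. By (R), all coefficients of $y_k$ would be bounded by $C_1^{k+1}$ for some $C_1$. Every $b_j$ would be holomorphic in $|\epsilon|<1/C_1$, which fails for large $j$. For quadratic $f$, each $\vc g_k$ is linear in $\vc x$. We have proved the following.

\begin{thm}\label{thm:nest}
Let $f\in C^\infty$ satisfy~\eqref{eq:norm}, and let $\vc g_k$ be given by~\eqref{eq:nseries}. For almost every $t>0$, the series $\sum\epsilon^k\nabla\vc g_k(0,t)$ diverges for all $\epsilon\ne0$. For these $t$ and $\epsilon$, the slow manifold expansion does not converge in $C^1$ on any neighborhood of the minimizer. If $f$ is quadratic, it diverges at every $\vc x\ne0$.
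\end{thm}

\section{Examples}\label{sec:ex}
Throughout this section, the flow is~\eqref{eq:hb} with $\eta=1$.

\subsection{A convergent completion of the quartic}
For $f=\frac12x^2+\frac14x^4$, the series diverges at every real $x\ne0$, by Proposition~\ref{prop:poly} and Theorem~\ref{thm:1d}. We now use~\eqref{eq:rec} with $\mu=\mu_4$ to add higher-order terms. Recall that $z=\theta(1-\theta)$ and $D_j=1-j\theta$. We have
\[
w_4=\frac1{4(1-4\theta)},\qquad Q_6=8z\,w_4^2,\qquad Q_8=24z\,w_4w_6 .
\]
Evaluating $Q_6$ at $\theta=1/6$ and $Q_8$ at $\theta=1/8$ gives
\[
\varphi(x)=\frac12x^2+\frac14x^4-\frac58x^6+\frac{273}{128}x^8+\cdots .
\]
By Theorem~\ref{thm:global}, this germ extends to $\R$ with $1\le\varphi''\le4$. Its slow manifold series converges on the whole line for every $\mu>4/\sqrt3$. By Theorem~\ref{thm:main}, no other analytic germ with the same quartic Taylor polynomial has $\mu_c<\mu_5=5/2$.

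\subsection{The examples of Farazmand}
Our results decide convergence for the three objectives studied numerically in~\cite{faraz}.

The first is $f=\frac12(x_1^2+5x_2^2)$, for which $\mu_c=2\sqrt5$. Its series converges at the damping $\mu=8$ used there. At this damping $\sigma=(4-\sqrt{15},\,4-\sqrt{11})$, and $\mathcal I(8)$ has $400$ elements. The quadratic is thus one member of a $400$-parameter family of objectives with the same Hessian and with $\mu_c\le8$.

The second is $f=\frac14(x_1^4+50x_2^4)$. The recursion decouples, and the computation in Proposition~\ref{prop:poly} with $d=4$ gives $\nabla u_k=\ell_k\,(x_1^{2k+3},\,50^{k+1}x_2^{2k+3})$ with $\ell_k\ge k!$. The series diverges at every $\vc x\ne0$.

The third is $f=\log(e^{x_1^2}+e^{4x_2^2})$. By symmetry, its series on the axis $x_2=0$ is the one-dimensional series of $\log(1+e^{x^2})$. The derivative of this function is meromorphic on $\C$, with simple poles of residue $1$. At such a pole, the Laurent coefficient of $u_k'$ of order $-2k-1$ is $(-1)^k\gamma_k$, where $\gamma_k\ge k!$ is defined in~\eqref{eq:gamma}. This rules out a geometric bound on a small circle around the pole. By Theorem~\ref{thm:1d}, the series diverges at every point $(x_1,0)$ with $x_1\ne0$, so $\mu_c=\infty$.

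These divergences do not affect the finite-order approximations of~\cite{faraz}. They mean that, at fixed damping, the truncations do not converge as their order increases.

\section{Conclusions}\label{sec:conc}
Near a nondegenerate minimizer of an analytic objective, the slow manifold series of the heavy ball flow converges exactly when the Taylor coefficients of the objective cancel all but finitely many resonances. Each resonance imposes one condition on one coefficient. This gives finite-dimensional families of objectives and a discrete set of thresholds. The families contain non-quadratic, globally strongly convex functions, but no polynomials other than the quadratic. For the Nesterov flow, the resonances cannot be canceled.

The classification does not cover degenerate minimizers. For $C^\infty$ objectives with $\mu_c<\infty$ in dimension $n\ge2$, Lemmas~\ref{lem:suff} and~\ref{lem:nec} show that the Taylor series converges to a member of some $\mathcal F_\mu$. We have not shown that the objective equals its Taylor series, as it does for $n=1$. We have also not treated the discrete iterations of~\cite{ks,cs}.

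\appendix
\section{Proof of Theorem~\ref{thm:1d}}\label{app}
Write $F=f'$ and $p_k=u_k'$, so that $p_0=F$ and $p_{k+1}=\sum_{i+j=k}p_ip_j'$. In this appendix, the operators $S$ and $\Phi$ of~\eqref{eq:flow} act on functions of $z$. We work in the algebra of functions continuous on a disc $|z|\le\varrho$ and holomorphic inside, with the supremum norm. There $\|S\|\le2/\varrho$. We need the standard factorial bound (cf.~\cite{crss}), which has a short proof in this setting.

\begin{lem}\label{lem:gev}
For every compact $K\subset U$, there are $A,C>0$ such that $|p_k|+|p_k'|\le CA^kk!$ on $K$.
\end{lem}

\begin{proof}
Suppose that $|F|\le M$ on a disc $|x-x_1|\le r$ in $U$, and let $y=(x-x_1)/r$. As a power series in $y$, $F$ is majorized by $M/(1-y)$. By induction, $p_k$ is majorized by $\gamma_kM^{k+1}r^{-k}(1-y)^{-2k-1}$, where
\begin{equation}\label{eq:gamma}
\gamma_0=1,\qquad\gamma_{k+1}=\sum_{i+j=k}(2j+1)\gamma_i\gamma_j=(k+1)\sum_{i+j=k}\gamma_i\gamma_j .
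\end{equation}
Since $i!\,j!\le(i+j)!$, the ratio $\gamma_k/k!$ lies between $1$ and the $k$-th Catalan number, which is at most $4^k$. Evaluating the majorant and its derivative at $y=0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1d}]
(i) The set $U_0=\{x\in U:F(x)\ne0\}$ is connected. On it, the formal series $p=\sum p_kz^k$ satisfies $p_x=\Phi(p)$. Let $V$ be the set of points of $U_0$ at which $p$ has a positive radius of convergence.

We claim that for each compact $K\subset U_0$ there is $\delta>0$ with the following property: if $x_1\in K\cap V$, then the $p_k$ grow at most geometrically, uniformly on $|x-x_1|\le\delta$. The point is that $\delta$ does not depend on the radius of convergence at $x_1$. The claim shows that $V$ is open and closed in $U_0$, so $V=U_0$. It then gives geometric bounds on compact subsets of $U_0$, and the maximum principle extends them across the zeros of $F$.

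To prove the claim, take a compact neighborhood $K'\subset U_0$ of $K$. On $K'$ we have $|F|\ge2b>0$ and the bound of Lemma~\ref{lem:gev}. For a large integer $N$, set
\[
\varrho=\frac1{eAN},\qquad q=\sum_{k=0}^Np_kz^k .
\]
For $1\le k\le N$ we have $A^kk!\varrho^k\le e^{-k}/N$. Hence $\|q(x)-F(x)\|\le C/N$ on $K'$. The recursion gives
\[
qq_x-Sq=\sum_{i,j\le N,\ i+j\ge N}p_ip_j'z^{i+j},
\]
and therefore $\|q_x-\Phi(q)\|\le CN^2e^{-N}$. On the ball $\|h-F(x)\|\le b$, the map $\Phi$ is holomorphic with Lipschitz constant at most $C_1N$. Here $C$ and $C_1$ depend only on $F$ and $K'$. Choose $\delta\le1/(2C_1)$ such that the closed $\delta$-neighborhood of $K$ lies in the interior of $K'$.

Let $x_1\in K\cap V$. For large $N$, the series $p(x_1)$ belongs to our algebra and $\|p(x_1)-q(x_1)\|\le e^{-N}$. Let $h$ solve $h_x=\Phi(h)$ with $h(x_1)=p(x_1)$. Along any ray from $x_1$, as long as $|x-x_1|\le\delta$ and $\|h-F\|\le b$, Gronwall's inequality gives
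\[
\|h(x)-q(x)\|\le CN^2e^{-N}e^{C_1N|x-x_1|}\le CN^2e^{-N/2}.
\]
For large $N$, this keeps $\|h-F\|$ below $b/2$. So $h$ continues holomorphically to the whole disc $|x-x_1|\le\delta$ and is bounded there.

The $x$-derivatives of both $h$ and $p$ at $x_1$ are obtained by differentiating the same equation in the ring $\C[[z]]$, starting from the same invertible value. They therefore agree, and $p_k(x)$ is the $k$-th Taylor coefficient of $h(x)$. Cauchy's estimate gives $|p_k(x)|\le C\varrho^{-k}$ on the disc, which proves the claim.

(ii) By Lemma~\ref{lem:nec}, the Taylor coefficients of $f$ satisfy~\eqref{eq:rec} with $\mu=\mu_c(f)$. By Lemma~\ref{lem:suff}, they are those of an analytic germ $\tilde f$, and the corresponding solution $\tilde u$ of~\eqref{eq:hj} is holomorphic near $(0,0)$. Fix a small $\varrho>0$. The difference $\Delta=u-\tilde u$ is a $C^1$ function of real $x$ with values in our algebra. By~\eqref{eq:taylor} and~\eqref{eq:two},
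\begin{equation}\label{eq:flat}
\|\Delta(x)\|=\mathcal O(|x|^N)\quad\text{for every }N .
\end{equation}

Equation~\eqref{eq:hj} reads $u_x^2=2Su$, and likewise for $\tilde u$. Thus $u_x^2-\tilde u_x^2=2S\Delta$. Since $\tilde u_x=\lambda(z)x+\mathcal O(x^2)$ and $\lambda$ has no zeros, $(u_x/\tilde u_x)^2\to1$ as $x\to0$, uniformly in $z$. The ratio $u_x/\tilde u_x$ is continuous in $z$, and at $z=0$ it equals $f'/\tilde f'$, which tends to $1$. Hence the ratio itself tends to $1$ uniformly. It follows that
\[
\|\Delta_x\|=\Big\|\frac{2S\Delta}{u_x+\tilde u_x}\Big\|\le\frac{C}{|x|}\|\Delta\|
\]
for small $x\ne0$. For $x_0$ between $0$ and $x$, Gronwall's inequality gives $\|\Delta(x)\|\le(x/x_0)^C\|\Delta(x_0)\|$. Letting $x_0\to0$ and using~\eqref{eq:flat}, we get $\Delta=0$ near the origin. Setting $z=0$ gives $f=\tilde f$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{akhiezer} N.~I. Akhiezer, \emph{The Classical Moment Problem}, Oliver \& Boyd, 1965.
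\bibitem{bk} W.~Balser and V.~Kostov, Singular perturbation of linear systems with a regular singularity, J. Dyn. Control Syst. 8 (2002).
\bibitem{bg} Yu.~A. Brudnyi and M.~I. Ganzburg, On an extremal problem for polynomials in $n$ variables, Math. USSR Izv. 7 (1973).
\bibitem{crss} M.~Canalis-Durand, J.-P. Ramis, R.~Sch\"afke and Y.~Sibuya, Gevrey solutions of singularly perturbed differential equations, J. Reine Angew. Math. 518 (2000).
\bibitem{cs} M.~D. Cattaneo and B.~Shigida, Modified loss of momentum gradient descent: fine-grained analysis, arXiv:2509.08483.
\bibitem{cm} M.~Colangeli and A.~Muntean, Reduced Markovian descriptions of Brownian dynamics: toward an exact theory, arXiv:2109.10745.
\bibitem{conti} W.~R.~P. Conti and D.~H.~U. Marchetti, Singular perturbation of nonlinear systems with regular singularity, arXiv:1207.4212.
\bibitem{dk} P.~De Maesschalck and K.~Kenens, Gevrey asymptotic properties of slow manifolds, Nonlinearity 33 (2020).
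\bibitem{ev} J.~\'Ecalle and B.~Vallet, Correction and linearization of resonant vector fields and diffeomorphisms, Math. Z. 229 (1998).
\bibitem{faraz} M.~Farazmand, Multiscale analysis of accelerated gradient methods, SIAM J. Optim. 30 (2020); arXiv:1807.11354.
\bibitem{fenichel} N.~Fenichel, Geometric singular perturbation theory for ordinary differential equations, J. Differential Equations 31 (1979).
\bibitem{kishore} N.~Kishore, The Rayleigh function, Proc. Amer. Math. Soc. 14 (1963).
\bibitem{ks} N.~B. Kovachki and A.~M. Stuart, Continuous time analysis of momentum methods, J. Mach. Learn. Res. 22 (2021).
\bibitem{kszm} K.~U. Kristiansen and P.~Szmolyan, Analytic weak-stable manifolds in unfoldings of saddle-nodes, arXiv:2403.01488.
\bibitem{pm} R.~P\'erez-Marco, Total convergence or general divergence in small divisors, Comm. Math. Phys. 223 (2001).
\bibitem{polyak} B.~T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (1964).
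\bibitem{ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{rousseau} C.~Rousseau, The equivalence problem in analytic dynamics for $1$-resonance, arXiv:2011.12456.
\bibitem{su} W.~Su, S.~Boyd and E.~J. Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (2016).
\end{thebibliography}

\end{document}
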